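\documentclass[fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\pl}{\underline{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\Large Convergence analysis of the direct extension of ADMM with randomly skipped strongly convex subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For separable convex minimization with $m$ blocks, the direct extension of the alternating direction method of multipliers (e-ADMM) solves $m$ subproblems per iteration. Tao and Yuan proved its convergence when $(m-2)$ functions are strongly convex and the penalty parameter lies below a bound of order $1/m$. We show that most of these subproblems can be omitted. We place the strongly convex blocks first and skip them at random, with no correction, no proximal term and no damping of the multiplier step. We assume that a saddle point exists and that the merely convex blocks have coefficient matrices of full column rank. For every penalty parameter in the range of Tao and Yuan, three subproblems per iteration give almost sure convergence. With gradually decreasing sampling probabilities, $O(t+m\sqrt t)$ subproblems in place of $mt$ give an expected $O(1/t)$ ergodic error. Under quadratic growth with condition number $\kappa$, the convergence is linear in mean square, at a cost of $O(\kappa+m\sqrt\kappa)$ subproblems per digit in place of $O(m\kappa)$. For convergence alone, with or without skipping, we allow any number of merely convex blocks, provided that each constraint involves at most two of them and the penalty parameter satisfies an explicit bound. When one block is sampled per iteration, our bound on the penalty parameter is asymptotically sharp for mean-square stability. Cyclic selection can fail already for a penalty parameter of order $1/m^2$.
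\end{abstract}

\section{Introduction}

This paper concerns the linearly constrained separable model
\begin{equation}\label{model}
\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\;\Big|\;Ax:=\sum_{i=1}^mA_ix_i=b,\ x_i\in\X_i,\ i=1,\ldots,m\Big\}.
\end{equation}
Here the functions $\theta_i:\R^{n_i}\to\R$ are convex, the sets $\X_i\subseteq\R^{n_i}$ are nonempty, closed and convex, $0\ne A_i\in\R^{l\times n_i}$, and $b\in\R^l$. For a multiplier $z\in\R^l$ and a penalty parameter $\beta>0$, the augmented Lagrangian function is
\[
\mathcal L_\beta(x_1,\ldots,x_m,z)=\theta(x)-z^\top(Ax-b)+\frac\beta2\|Ax-b\|^2 .
\]
The blocks in $I=\{1,\ldots,n\}$ will be strongly convex, with moduli $\mu_i$. The blocks in $J=\{n+1,\ldots,m\}$ are only assumed to be convex, and we call them merely convex. Starting from $x^0\in\X:=\X_1\times\cdots\times\X_m$ and $z^0\in\R^l$, iteration $k$ draws a random set $S_k\subseteq I$ and computes, for $i=1,\ldots,m$ in turn,
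\begin{equation}\label{scheme}
\left\{\begin{aligned}
x_i^{k+1}&=\operatorname*{argmin}_{x_i\in\X_i}\mathcal L_\beta(x_1^{k+1},\ldots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\ldots,x_m^k,z^k)&&\text{if }i\in S_k\cup J,\\
x_i^{k+1}&=x_i^k&&\text{if }i\in I\setminus S_k,\\
z^{k+1}&=z^k-\beta(Ax^{k+1}-b).
\end{aligned}\right.
\end{equation}
If $S_k\equiv I$, this is the direct extension (e-ADMM) of the two-block ADMM of \cite{GM}. Otherwise it is the e-ADMM with some subproblems left out. The sampling probabilities do not occur in the updates.

The e-ADMM can diverge for $m=3$ \cite{CHYY}, even when the third coefficient matrix is the identity \cite{XW}. For small $\beta$, convergence was proved with $m$ strongly convex functions in \cite{HanYuan} and with $(m-1)$ in \cite{LMZa,LMZb}. The case of three blocks and one strongly convex function was treated in \cite{CHY,LST}. Tao and Yuan \cite{TY} showed, for every $m\ge3$, that $(m-2)$ strongly convex functions are enough if
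\begin{equation}\label{TYrange}
0<\beta<\min_i\frac{\mu_i}{\max\{4m-10,\,3m-6.5\}\,\|A_i\|^2},
\end{equation}
where $i$ runs over the strongly convex blocks. They also proved an $O(1/t)$ ergodic rate in a slightly smaller range and a linear rate under assumptions that include $(m-1)$ strongly convex functions. Finally, they showed that $(m-3)$ strongly convex functions are not enough in general.

In these results a large number of blocks is paid for twice: each iteration contains $m$ subproblems, and the multiplier step is of order $1/m$. Is the first cost necessary once the second has been paid? We show that it is not, by proving the following under the assumptions of Section \ref{sec:ass}.
\begin{itemize}
\item The scheme \eqref{scheme} converges almost surely if each constraint involves at most two merely convex blocks and $\beta$ satisfies \eqref{range} (Theorem \ref{thm:conv}). When $n=m-2$, it is enough to solve one uniformly sampled strongly convex subproblem per iteration, for any
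\begin{equation}\label{serial}
0<\beta<\min_{i\in I}\frac{\mu_i}{(m-2)\|A_i\|^2}.
\end{equation}
This range contains \eqref{TYrange}.
\item When $n=m-2$ and $\beta$ satisfies \eqref{TYrange}, an explicit sampling rule gives an expected $O(1/t)$ ergodic error. Its constant depends only on $\beta$, the initial distance to a solution, and the size of the optimal multiplier. The expected number of subproblems is $O(t+m\sqrt t)$ (Theorem \ref{thm:cost}).
\item When $n=m-2$ and a quadratic growth condition holds with constant $\kappa$, the convergence is linear in mean square. With one uniformly sampled block, and $\beta$ at most a fixed fraction of the bound \eqref{serial}, each digit costs $O(\kappa+m\sqrt\kappa)$ subproblems (Theorem \ref{thm:lin}). The value of $\kappa$ need not be known.
\item For $m\ge4$, mean-square stability is lost if $m-2$ in \eqref{serial} is replaced by any positive number below $m-3.5$ (Theorem \ref{thm:sharp}). If the block is chosen cyclically, the admissible range is only $O(1/m^2)$ (Theorem \ref{thm:cyc}).
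\end{itemize}

Several earlier methods are related to \eqref{scheme}. Bertsekas \cite{Be} studied augmented Lagrangian steps on one block at a time, with bounded delays and a sufficiently small step. If $J$ is empty and one block is sampled, \eqref{scheme} is an implicit version of the stochastic average gradient method (SAG) \cite{SLB} for the dual problem. The insight that random refreshing of old information permits much larger steps than cyclic refreshing is due to that work. See \cite{MG} for a larger step size, and \cite{DLS} for one proximal term with a more restrictive step size. These analyses do not cover two merely convex blocks, for which the dual function may equal $-\infty$ at the iterates. Other methods save work by changing the algorithm. They use unbiased corrections \cite{PFC,CR}, a multiplier step shrunk in proportion to the sampling rate \cite{GXZ}, or an accelerated outer loop \cite{Lan}. In particular, \cite{PFC} treats two nonsmooth terms through the splitting of \cite{DY}. Our subject is the uncorrected e-ADMM, and we do not claim better complexity than these modified methods.

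Note that the two merely convex blocks come first in \cite{TY} and last in \eqref{scheme}. The user is free to choose the order, and all our results refer to the order in \eqref{scheme}.

Section 2 contains the notation, the assumptions and two lemmas. Convergence is proved in Section 3, the ergodic rate in Section 4 and the linear rate in Section 5. Section 6 gives the counterexamples, and Section 7 concludes.

\section{Preliminaries}

\subsection{Notation}

We write $a_{[r]}$ for the $r$-th entry of a vector $a$, and $\Delta a^k=a^k-a^{k-1}$ for a sequence. Constraint $r$ \emph{involves} block $i$ if the $r$-th row of $A_i$ is nonzero. The set of blocks of $I$ involved in constraint $r$ is denoted by $I_r$. A function is strongly convex with modulus $\mu$ if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$. We put
\[
y_i=\beta A_ix_i,\qquad Y=\sum_{i\in I}y_i,\qquad L_i=\frac{\beta\|A_i\|^2}{\mu_i}\quad(i\in I).
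\]
Superscripts on $x$ carry over to the quantities defined from it.

The sets $S_0,S_1,\ldots$ are independent, but the choices within one set may be correlated. We denote by $\E_k$ the expectation conditional on $S_0,\ldots,S_{k-1}$, which determine $(x^k,z^k)$. Each iterate takes finitely many values, so no question of integrability arises. For $i\in I$ let
\[
p_i^k=\Prob(i\in S_k),\qquad \pl_k=\min_{i\in I}p_i^k,\qquad
\tau_i^k=\max_{r:\,i\in I_r}\E\big[\,|S_k\cap I_r|\;\big|\;i\in S_k\big]\ge1 .
\]

\subsection{Assumptions}\label{sec:ass}

The following three assumptions are in force up to the end of Section 5.

\begin{ass}\label{A1}
For $i\in I$, the function $\theta_i$ is strongly convex with modulus $\mu_i>0$. For $j\in J$, the matrix $A_j$ has full column rank. Every constraint involves at most two blocks of $J$.
\end{ass}

The last condition is automatic if $n=m-2$. The first two ensure that every subproblem has a unique solution.

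\begin{ass}\label{A2}
The Lagrangian function $\theta(x)-z^\top(Ax-b)$ has a saddle point on $\X\times\R^l$.
\end{ass}

\begin{ass}\label{A3}
The probabilities $p_i^k$ are positive and nonincreasing in $k$. There is $\rho\in(0,1)$ such that
\begin{equation}\label{range}
\beta\le\rho\,\frac{p_i^k\,\mu_i}{(2\tau_i^k-1)\|A_i\|^2}\qquad\text{for all }i\in I,\ k\ge0 .
\end{equation}
\end{ass}

We set $\eps:=1-\sqrt\rho$, so that $\eps\le1-\rho$. Condition \eqref{range} says that $(2\tau_i^k-1)L_i\le\rho p_i^k$. In particular, $\inf_k\pl_k>0$.

\subsection{Optimality condition of \eqref{model} in terms of gap functions}

For $x_i\in\X_i$ and $z\in\R^l$, define
\[
G_i(x_i,z)=\beta\Big(\theta_i(x_i)-z^\top A_ix_i-\inf_{x_i'\in\X_i}\{\theta_i(x_i')-z^\top A_ix_i'\}\Big)\in[0,\infty].
\]
Then $(x^*,z^*)$ is a saddle point if and only if $Ax^*=b$ and $G_i(x_i^*,z^*)=0$ for all $i$. For such a point and $x\in\X$,
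\begin{equation}\label{F}
F(x):=\sum_{i=1}^mG_i(x_i,z^*)=\beta\big(\theta(x)-\theta(x^*)-\ip{z^*}{Ax-b}\big)\ge0 .
\end{equation}
For $i\in I$, the infimum in $G_i$ is attained at a unique point $\bar x_i(z)$. We write $\bar y_i(z)=\beta A_i\bar x_i(z)$.

\subsection{Two elementary lemmas}

\begin{lemma}
Whenever the gaps on the right-hand side are finite,
\begin{equation}\label{four}
\ip{z-z'}{y_i-y_i'}=G_i(x_i,z')+G_i(x_i',z)-G_i(x_i,z)-G_i(x_i',z').
\end{equation}
Moreover, for $i\in I$,
\begin{equation}\label{growth}
G_i(x_i,z)\ge\frac{\beta\mu_i}2\|x_i-\bar x_i(z)\|^2\ge\frac1{2L_i}\|y_i-\bar y_i(z)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{four} the function values and the infima cancel. The estimate \eqref{growth} is the quadratic growth of a strongly convex function about its minimizer on a convex set.
\end{proof}

\begin{lemma}
We have $\sum_{i\in I_r}L_i\le\rho$ for every $r$. Consequently, if $a_i$ lies in the range of $A_i$ for each $i\in I$, then
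\begin{equation}\label{CS}
\Big\|\sum_{i\in I}a_i\Big\|^2\le\rho\sum_{i\in I}\frac{\|a_i\|^2}{L_i}.
\end{equation}
\end{lemma}
\begin{proof}
For $i\in I_r$, condition \eqref{range} and Jensen's inequality give
\[
L_i\le\rho\,\frac{p_i^0}{\tau_i^0}\le\rho\,p_i^0\,\E\big[\,|S_0\cap I_r|^{-1}\;\big|\;i\in S_0\big].
\]
The right-hand sides add up to $\rho\,\Prob(S_0\cap I_r\ne\emptyset)\le\rho$. Now \eqref{CS} follows from the Cauchy--Schwarz inequality in each row.
\end{proof}

\section{Convergence}

The proof has two stages. We first find a residual that decreases in expectation and makes no reference to a solution. Its decrease shows that the errors caused by outdated blocks are summable. We then estimate the distance to a solution, with these errors as a perturbation.

\subsection{Estimating the increments of the merely convex blocks}

In a constraint that involves two blocks of $J$, call the one with the smaller index \emph{first} and the other \emph{second}. If only one block of $J$ is involved, call it second if it is block $m$, and first otherwise. Split $A_j=A_j'+A_j''$, where $A_j'$ retains the rows in which $j$ is first and $A_j''$ the rows in which $j$ is second. Put
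\[
v=\beta\sum_{j\in J}A_j'x_j,\qquad w=\beta\sum_{j\in J}A_j''x_j .
\]
The terms within each sum are supported on disjoint sets of rows. If $J=\{m-1,m\}$, then simply $v=y_{m-1}$ and $w=y_m$. For $k\ge1$, define
\[
\hat z^k=z^k+\Delta w^k,\quad d^k=\Delta z^k+\Delta w^k,\quad e^{k+1}=\Delta v^{k+1}+\Delta w^k,\quad
T^k=\tfrac12\|\Delta z^k\|^2+\tfrac12\|\Delta w^k\|^2 .
\]
The multiplier update reads
\begin{equation}\label{dz}
\Delta z^k=\beta b-Y^k-v^k-w^k .
\end{equation}
Thus $d^k=\hat z^k-z^{k-1}=\beta b-Y^k-v^k-w^{k-1}$, and therefore
\begin{equation}\label{rel}
d^{k+1}-d^k=-\Delta Y^{k+1}-e^{k+1},\qquad
\Delta\hat z^{k+1}=d^{k+1}-\Delta w^k,\qquad
\Delta v^{k+1}=e^{k+1}-\Delta w^k .
\end{equation}

For a fixed iteration $k\ge0$, let
\[
\phi_i=z^k-\beta\Big(\sum_{j\le i}A_jx_j^{k+1}+\sum_{j>i}A_jx_j^k-b\Big),\qquad i=0,\ldots,m .
\]
The first-order optimality conditions of the subproblems are
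\begin{equation}\label{opt}
G_i(x_i^{k+1},\phi_i)=0\qquad(i\in S_k\cup J).
\end{equation}

\begin{lemma}\label{lem:J}
For $j\in J$ and $k\ge1$, the point $x_j^k$ minimizes $\theta_j(x_j)-\ip{\hat z^k}{A_j'x_j}-\ip{z^k}{A_j''x_j}$ over $\X_j$. Moreover,
\begin{equation}\label{mono}
\ip{\Delta\hat z^{k+1}}{A_j'\Delta x_j^{k+1}}+\ip{\Delta z^{k+1}}{A_j''\Delta x_j^{k+1}}\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Consider $\phi_j$ in iteration $k-1$. In a row where $j$ is second, no involved block comes after $j$, so $\phi_j$ agrees with $z^k$. In a row where $j$ is first, only the second block, if any, comes after $j$, so $\phi_j$ agrees with $\hat z^k$. The first assertion is thus \eqref{opt}. To obtain \eqref{mono}, test the minimality of $x_j^k$ against $x_j^{k+1}$, test that of $x_j^{k+1}$ against $x_j^k$, and add.
\end{proof}

For the two-block ADMM, He and Yuan \cite{HeYuan} showed that $T^k$ is nonincreasing. The next lemma records how the other blocks disturb this property.

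\begin{lemma}\label{lem:T}
For $k\ge1$, with $\psi_k(a):=\frac12\|a\|^2-\ip{\Delta z^k}{a}$, we have
\[
T^{k+1}\le T^k-\tfrac12\|e^{k+1}\|^2+\psi_k(\Delta Y^{k+1}).
\]
\end{lemma}
\begin{proof}
By \eqref{rel}, $d^{k+1}+e^{k+1}-\Delta w^k=\Delta z^k-\Delta Y^{k+1}$. Hence
\begin{align*}
\ip{\Delta\hat z^{k+1}}{\Delta v^{k+1}}&=\ip{d^{k+1}-\Delta w^k}{e^{k+1}-\Delta w^k}\\
&=\tfrac12\|\Delta z^k-\Delta Y^{k+1}\|^2+\tfrac12\|\Delta w^k\|^2-\tfrac12\|d^{k+1}\|^2-\tfrac12\|e^{k+1}\|^2 .
\end{align*}
Also, $\ip{\Delta z^{k+1}}{\Delta w^{k+1}}=\frac12\|d^{k+1}\|^2-T^{k+1}$. The sum of these two inner products is nonnegative, by \eqref{mono} summed over $J$.
\end{proof}

The distance estimate below controls only the sum $d^k=\Delta z^k+\Delta w^k$. The following lemma separates the two terms.

\begin{lemma}\label{lem:prop}
With $q=|J|$, we have $\|\Delta w^k\|\le\sum_{s=0}^{q-1}\big(2\|d^{k-s}\|+\|e^{k-s}\|\big)$ for all $k\ge q+1$.
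\end{lemma}
\begin{proof}
Let $\omega_j^k$ be the norm of the restriction of $\Delta w^k$ to the rows whose second block has index at least $j$. Then $\omega_{n+1}^k=\|\Delta w^k\|$ and $\omega_{m+1}^k=0$. Multiply \eqref{mono} by $\beta$ and sum over the blocks $j,\ldots,m$.

The first inner products add up to $\ip{\Delta\hat z^{k+1}}{\Delta v^{k+1}}$, restricted to the rows whose first block has index at least $j$. On these rows $\Delta w^k$ has norm at most $\omega_{j+1}^k$. By \eqref{rel}, this sum is at most $a^2$, where $a=\omega_{j+1}^k+\|d^{k+1}\|+\|e^{k+1}\|$.

Since $\Delta z^{k+1}=d^{k+1}-\Delta w^{k+1}$, the second inner products add up to at most $\|d^{k+1}\|\omega_j^{k+1}-(\omega_j^{k+1})^2$. Thus $(\omega_j^{k+1})^2\le\|d^{k+1}\|\omega_j^{k+1}+a^2$, which implies
\[
\omega_j^{k+1}\le\|d^{k+1}\|+a=\omega_{j+1}^k+2\|d^{k+1}\|+\|e^{k+1}\|\qquad(k\ge1).
\]
Applying this inequality $q$ times proves the lemma.
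\end{proof}

\subsection{Absorbing the crossing term into the gaps of the strongly convex blocks}

We now treat the crossing term $\psi_k(\Delta Y^{k+1})$ of Lemma \ref{lem:T}. For $i\in I$ and $k\ge1$, define
\[
\gamma_i^k=\bar y_i(z^k)-y_i^k,\quad G_i^k=G_i(x_i^k,z^{k-1}),\quad H_i^k=G_i(x_i^k,z^k),\quad B_i^k=G_i(\bar x_i(z^k),z^{k-1}).
\]
None of these depends on $S_k$. By \eqref{four} and \eqref{growth},
\begin{equation}\label{key}
\ip{\Delta z^k}{\gamma_i^k}=H_i^k+B_i^k-G_i^k,\qquad \|\gamma_i^k\|^2\le2L_iH_i^k .
\end{equation}
Our residual weights the gap of each block by its sampling probability:
\[
R^k=T^k+\sum_{i\in I}p_i^kG_i^k .
\]
With $\Gamma^k=\sum_{i\in S_k}\gamma_i^k$, its decrease is measured by
\[
\Omega^k=\sum_{i\in I}(p_i^k)^2(H_i^k+B_i^k)+\tfrac12\E_k\big[\|e^{k+1}\|^2+\|\Delta Y^{k+1}-\Gamma^k\|^2\big].
\]

\begin{lemma}\label{lem:R}
For every $k\ge1$,
\begin{equation}\label{R}
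\E_kR^{k+1}\le R^k-(1-\rho)\Omega^k\qquad\text{and}\qquad\E_k\|d^{k+1}-d^k\|^2\le6\Omega^k .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ from $S,p_i,\tau_i,\gamma_i,\Gamma,H_i,B_i$ and $\psi$. For $i\in S$, put
\[
\delta_i=\Delta y_i^{k+1},\qquad \xi_i=\delta_i-\gamma_i,\qquad s_i=\sum_{j\in S,\,j<i}\delta_j,\qquad \Gamma_i=\sum_{j\in S,\,j>i}\gamma_j .
\]
Then $\phi_i-z^k=\Delta z^k-s_i-\delta_i$ and $\xi_i=y_i^{k+1}-\bar y_i(z^k)$. By \eqref{opt}, \eqref{four} and \eqref{growth},
\begin{equation}\label{block}
\ip{\phi_i-z^k}{\xi_i}=G_i^{k+1}+G_i(\bar x_i(z^k),\phi_i)\ge G_i^{k+1}+\frac{\|\xi_i\|^2}{2L_i}.
\end{equation}

\emph{Step 1.} We pass from $\Gamma=\sum_{i\in S}\gamma_i$ to $\Delta Y^{k+1}=\sum_{i\in S}\delta_i$ one term at a time. The vector $\xi_i$ vanishes in the rows that do not involve $i$. Hence the convexity of $\psi$, \eqref{block} and Young's inequality give
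\begin{align*}
\psi(s_i+\delta_i+\Gamma_i)-\psi(s_i+\gamma_i+\Gamma_i)&\le\ip{\Gamma_i}{\xi_i}-\ip{\phi_i-z^k}{\xi_i}\\
&\le\frac{L_i}{2\rho}\sum_{r:\,i\in I_r}(\Gamma_i)_{[r]}^2-\frac{1-\rho}{2L_i}\|\xi_i\|^2-G_i^{k+1}.
\end{align*}
The left-hand sides telescope over $i\in S$. Applying \eqref{CS} to the $\xi_i$, and \eqref{key} to the linear part of $\psi(\Gamma)$, we get
\begin{equation}\label{psi}
\psi(\Delta Y^{k+1})+\frac{1-\rho}2\|\Delta Y^{k+1}-\Gamma\|^2\le\Xi+\sum_{i\in S}\big(G_i^k-H_i-B_i-G_i^{k+1}\big),
\end{equation}
where
\[
\Xi=\frac12\sum_{r=1}^l\Big(\Gamma_{[r]}^2+\frac1\rho\sum_{i\in S\cap I_r}L_i(\Gamma_i)_{[r]}^2\Big).
\]

\emph{Step 2.} Let $N_r=|S\cap I_r|$ and $\sigma_r=\sum_{i\in S\cap I_r}(\gamma_i)_{[r]}^2$. Then $\Gamma_{[r]}^2\le N_r\sigma_r$, and $(\Gamma_i)_{[r]}^2\le(N_r-1)\sigma_r$ for $i\in S\cap I_r$. Since $\sum_{i\in I_r}L_i\le\rho$, we have $\Xi\le\frac12\sum_r(2N_r-1)\sigma_r$. The definition of $\tau_i$, \eqref{key} and \eqref{range} now yield
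\begin{equation}\label{Xi}
\tfrac12\E_k\|\Gamma\|^2\le\E_k\Xi\le\frac12\sum_{i\in I}p_i(2\tau_i-1)\|\gamma_i\|^2\le\rho\sum_{i\in I}p_i^2H_i .
\end{equation}

\emph{Step 3.} If $i\notin S$, then $G_i^{k+1}=H_i$. Since $p_i^{k+1}\le p_i\le1$, it follows that
\begin{equation}\label{skip}
p_i^{k+1}\E_kG_i^{k+1}\le p_i(1-p_i)H_i+\E_k\big[\mathbf 1_{\{i\in S\}}G_i^{k+1}\big].
\end{equation}
Take $\E_k$ in \eqref{psi}, insert \eqref{Xi}, and add \eqref{skip} for all $i\in I$. This gives
\begin{align*}
&\E_k\Big[\psi(\Delta Y^{k+1})+\sum_{i\in I}p_i^{k+1}G_i^{k+1}+\frac{1-\rho}2\|\Delta Y^{k+1}-\Gamma\|^2\Big]\\
&\qquad\le\sum_{i\in I}\big(p_iG_i^k-(1-\rho)p_i^2H_i-p_iB_i\big).
\end{align*}
Together with Lemma \ref{lem:T}, this proves the first inequality in \eqref{R}. Finally, \eqref{rel} implies
\[
\|d^{k+1}-d^k\|^2\le3\big(\|e^{k+1}\|^2+\|\Delta Y^{k+1}-\Gamma\|^2+\|\Gamma\|^2\big),
\]
and the second inequality follows from \eqref{Xi}.
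\end{proof}

We need one more consequence of \eqref{key} and \eqref{CS}. For all weights $c_i\ge0$,
\begin{equation}\label{Gw}
\sum_{i\in I}c_iG_i^k\le\sum_{i\in I}c_i(H_i^k+B_i^k)+\|\Delta z^k\|\Big(2\sum_{i\in I}c_i^2H_i^k\Big)^{1/2}.
\end{equation}
In particular, the sums $G^k:=\sum_{i\in I}G_i^k$ and $M^k:=\sum_{i\in I}(H_i^k+B_i^k)$ satisfy
\begin{equation}\label{GM}
G^k\le M^k+\|\Delta z^k\|\sqrt{2M^k},\qquad M^k\le\Omega^k/\pl_k^2 .
\end{equation}

\subsection{Measuring the distance to a solution point}

For a saddle point $(x^*,z^*)$, define
\begin{align*}
U^k&=\tfrac12\|z^k-z^*\|^2+\tfrac12\|w^k-w^*\|^2,\\
D^k&=\sum_{i\in I}G_i(x_i^*,z^{k-1})+\ip{\hat z^k-z^*}{v^k-v^*}+\ip{z^k-z^*}{w^k-w^*}-\sum_{j\in J}G_j(x_j^k,z^*).
\end{align*}

\begin{lemma}\label{lem:U}
For every realization, every saddle point and every $k\ge1$, we have $D^k\ge0$ and
\begin{equation}\label{U}
U^k\le U^{k-1}-\eps\big(\tfrac12\|d^k\|^2+F(x^k)\big)-D^k+G^k .
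\end{equation}
\end{lemma}
\begin{proof}
Test the minimality in Lemma \ref{lem:J} against $x_j^*$ and sum over $J$. This shows that the two inner products in $D^k$ add up to at least $\sum_{j\in J}G_j(x_j^k,z^*)$, so $D^k\ge0$.

By \eqref{dz}, $(Y^k-Y^*)+(v^k-v^*)=-\Delta z^k-(w^k-w^*)$. Therefore
\begin{align*}
&\ip{\hat z^k-z^*}{Y^k-Y^*+v^k-v^*}+\ip{z^k-z^*}{w^k-w^*}\\
&\qquad=-\ip{z^k-z^*}{\Delta z^k}-\ip{w^k-w^*}{\Delta w^k}-\ip{\Delta z^k}{\Delta w^k}=U^{k-1}-U^k-\tfrac12\|d^k\|^2 .
\end{align*}
Next, $\hat z^k=z^{k-1}+d^k$, and for $i\in I$ the identity \eqref{four} gives
\[
\ip{z^{k-1}-z^*}{y_i^k-y_i^*}=G_i(x_i^k,z^*)+G_i(x_i^*,z^{k-1})-G_i^k .
\]
Combining these identities, we find
\[
U^{k-1}-U^k=\tfrac12\|d^k\|^2+\ip{d^k}{Y^k-Y^*}+F(x^k)+D^k-G^k .
\]
By \eqref{CS} and \eqref{growth},
\begin{equation}\label{YF}
\|Y-Y^*\|^2\le2\rho F(x)\qquad\text{for all }x\in\X .
\end{equation}
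Thus $|\ip{d^k}{Y^k-Y^*}|\le\sqrt\rho\,\big(\frac12\|d^k\|^2+F(x^k)\big)$, and \eqref{U} follows.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{A1}--\ref{A3}, the sequence $\{(x^k,z^k)\}$ generated by \eqref{scheme} converges almost surely to a saddle point of \eqref{model}.
\end{theorem}
\begin{proof}
Lemma \ref{lem:R} gives $\sum_{k\ge1}\E\Omega^k\le\E R^1/(1-\rho)$. Since $\inf_k\pl_k>0$, almost surely
\[
\sum_kM^k<\infty\qquad\text{and}\qquad\sum_k\|e^k\|^2<\infty .
\]
Fix a realization with these properties. The rest of the argument is deterministic.

Let $a_t=\sum_{k=1}^t\|d^k\|^2$. By Lemma \ref{lem:prop} and $\Delta z^k=d^k-\Delta w^k$, there is a constant $C$, independent of $t$, such that $\sum_{k=1}^t\|\Delta z^k\|^2\le C(1+a_t)$. Summing \eqref{U} and using \eqref{GM}, we obtain
\[
\frac\eps2a_t\le U^0+\sum_{k=1}^tG^k\le U^0+\sum_{k\ge1}M^k+\Big(2C(1+a_t)\sum_{k\ge1}M^k\Big)^{1/2}.
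\]
Hence $\{a_t\}$ is bounded. It follows that $\Delta z^k\to0$, $\Delta w^k\to0$ and $\sum_kG^k<\infty$.

For every saddle point, \eqref{U} now shows that $\{U^k\}$ converges and that $F(x^k)\to0$. By \eqref{growth}, $x_i^k\to x_i^*$ for $i\in I$. The sequences $\{z^k\}$ and $\{w^k\}$ are bounded, and so is $\{v^k\}$ by \eqref{dz}. For $j\in J$, the vectors $\beta A_j'x_j$ and $\beta A_j''x_j$ are restrictions of $v$ and $w$, and $A_j$ has full column rank. Thus $x_j$ is a linear function of $(v,w)$, and $\{x^k\}$ is bounded.

Let $(x^\infty,z^\infty)$ be a cluster point. It is feasible because $\Delta z^k\to0$. For $i\in I$, we have $G_i(x_i^\infty,z^\infty)=0$ because $H_i^k\to0$ and $G_i$ is lower semicontinuous. For $j\in J$, the same conclusion follows by passing to the limit in Lemma \ref{lem:J}, since $\hat z^k-z^k\to0$. So $(x^\infty,z^\infty)$ is a saddle point.

For this saddle point, the convergent sequence $\{U^k\}$ has limit zero. Hence $z^k$ and $w^k$ converge. Then $v^k$ converges by \eqref{dz}, and so does $x^k$.
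\end{proof}

\begin{remark}\rm
If $|S_k|=1$ and $p_i^k\equiv p_i$, then $\tau_i^k=1$, and \eqref{range} amounts to $\beta<\min_ip_i\mu_i/\|A_i\|^2$. For $n=m-2$, uniform sampling gives \eqref{serial}. Taking $p_i$ proportional to $\|A_i\|^2/\mu_i$ gives the condition $\beta\sum_{i\in I}\|A_i\|^2/\mu_i<1$.
\end{remark}

\begin{remark}\rm
The choice $S_k\equiv I$ is allowed. Under Assumptions \ref{A1} and \ref{A2}, the e-ADMM itself therefore converges if
\[
0<\beta<\min_{i\in I}\frac{\mu_i}{(2\max_r|I_r|-1)\|A_i\|^2}.
\]
Thus both the number of merely convex blocks and the dependence of $\beta$ on $m$ can be assessed one constraint at a time. For example, take the dynamics $s_{j+1}=Ps_j+Bu_j$ with $s_0$ given, convex costs and constraints on the states $s_j$, and costs of modulus $\mu$ on the controls $u_j$. Half of the blocks are merely convex, and $\beta<\mu/\|B\|^2$ is admissible for every horizon. Sequential ADMM with only two-block consensus constraints was studied by Wei and Ozdaglar \cite{WO}. The example of \cite{CHYY} shows that ``two'' in Assumption \ref{A1} cannot be replaced by ``three''.
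\end{remark}

\section{Ergodic convergence rate}

In this section and the next we take $n=m-2\ge1$, as in \cite{TY}. Inequality \eqref{mono} with $j=m$ then gives $\ip{\Delta z^k}{\Delta w^k}\ge0$ for $k\ge2$. Hence
\begin{equation}\label{dT}
2T^k\le\|d^k\|^2\le4T^k\qquad(k\ge2).
\end{equation}
Fix a saddle point $(x^*,z^*)$ and put $Q^k=R^k+F(x^k)+D^k$.

\begin{lemma}
If $n=m-2$, then for $k\ge2$,
\begin{equation}\label{UQ}
U^k\le U^{k-1}-\frac\eps2Q^k+\frac{6}{\eps\pl_k^2}\Omega^k .
\end{equation}
\end{lemma}
\begin{proof}
By $R^k\le T^k+G^k$ and \eqref{GM},
\[
G^k+\frac\eps2R^k\le\frac\eps2T^k+\frac32M^k+3\sqrt{T^kM^k}\le\eps T^k+\Big(\frac32+\frac9{2\eps}\Big)M^k\le\eps T^k+\frac{6}{\eps\pl_k^2}\Omega^k .
\]
Insert this in \eqref{U} and use \eqref{dT}.
\end{proof}

The first theorem covers constant probabilities, as well as probabilities that decrease slowly. We write $\tilde x^t=\frac1t\sum_{k=2}^{t+1}x^k$.

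\begin{theorem}\label{thm:erg}
Let Assumptions \ref{A1}--\ref{A3} hold with $n=m-2$, and suppose that
\begin{equation}\label{slow}
\pl_k^{-2}-\pl_{k-1}^{-2}\le\eps^3/24\qquad(k\ge2).
\end{equation}
Put $\bar V=\E\big[U^1+6R^2/(\eps\pl_1)^2\big]$. Then $\E U^t\le\bar V$ for all $t\ge1$, and the following estimates hold.
\begin{itemize}
\item[1)] $\displaystyle\E\|A\tilde x^t-b\|^2\le\frac{8\bar V}{\beta^2t^2}$.
\item[2)] $\displaystyle\E|\theta(\tilde x^t)-\theta(x^*)|\le\frac1{\beta t}\Big(\frac{4\bar V}\eps+\|z^*\|\sqrt{8\bar V}\Big)$.
\item[3)] The residual of the last iterate satisfies $\displaystyle\E R^{t+1}\le\frac{4\bar V}{\eps t}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\lambda_k=6/(\eps\pl_k)^2$ and $V^k=U^{k-1}+\lambda_{k-1}R^k$. By \eqref{slow}, $\lambda_k-\lambda_{k-1}\le\eps/4$. So \eqref{R} and \eqref{UQ} imply, for $k\ge2$,
\[
\E_kV^{k+1}\le U^{k-1}+\lambda_kR^k-\frac\eps2Q^k\le V^k-\frac\eps4Q^k .
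\]
Consequently $\E U^t\le\bar V$ and $\sum_{k\ge2}\E Q^k\le4\bar V/\eps$.

1) We have $\beta t(A\tilde x^t-b)=z^1-z^{t+1}$ and $\|z^1-z^{t+1}\|^2\le4U^1+4U^{t+1}$.

2) The function $F$ is convex and nonnegative on $\X$, so $\E|F(\tilde x^t)|\le4\bar V/(\eps t)$. Now use \eqref{F} and 1).

3) The sequence $\{\E R^k\}$ is nonincreasing by \eqref{R}, and $R^k\le Q^k$.
\end{proof}

If one block is sampled from the start, $\bar V$ contains the factor $\pl_1^{-2}\ge n^2$. We remove this factor by beginning with full sweeps and thinning them out.

\begin{theorem}\label{thm:cost}
Let Assumptions \ref{A1} and \ref{A2} hold with $n=m-2$. Let $\rho\in(0,1)$, $\eps=1-\sqrt\rho$, and
\begin{equation}\label{range3}
0<\beta\le\rho\min_{i\in I}\frac{\mu_i}{(3m-8)\|A_i\|^2}.
\end{equation}
Every $\beta$ in \eqref{TYrange} satisfies this with $\rho=3/4$. Include the blocks of $I$ in $S_k$ independently of one another, each with probability
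\[
p_0=1,\qquad p_k=\max\Big\{\frac1n,\ \Big(1+\frac{\eps^3(k-1)}{24}\Big)^{-1/2}\Big\}\quad(k\ge1).
\]
Then $\{(x^k,z^k)\}$ converges almost surely to a saddle point. The estimates of Theorem \ref{thm:erg} hold with
\[
\bar V\le\frac{C}{\eps^2}\Big(\|z^0-z^*\|+\beta\sum_{i=1}^m\|A_i(x_i^0-x_i^*)\|\Big)^2,
\]
where $C$ is an absolute constant. The expected number of subproblems solved in the first $t$ iterations is at most
\[
3t+2m+10\,\eps^{-3/2}m\sqrt t .
\]
\end{theorem}
\begin{proof}
The claim about \eqref{TYrange} follows from $3m-8\le\frac34(4m-10)$. Since $p_k\ge1/n$,
\[
2\tau_i^k-1\le1+2(n-1)p_k\le(3n-2)p_k=(3m-8)p_k .
\]
So Assumption \ref{A3} holds, and \eqref{slow} holds by construction. Theorems \ref{thm:conv} and \ref{thm:erg} therefore apply. The expected number of subproblems is
\[
2t+n\sum_{k=0}^{t-1}p_k\le3t+2n+n\sum_{s=1}^t\Big(\frac{24}{\eps^3s}\Big)^{1/2}\le3t+2n+10\,\eps^{-3/2}n\sqrt t .
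\]

It remains to bound $\bar V$. Put $\Lambda_k=\|z^k-z^*\|+\sum_{i=1}^m\|y_i^k-y_i^*\|$. Let $k\in\{0,1\}$, so that $S_k=I$. By \eqref{opt} and \eqref{four}, the vectors $\phi_i-z^*$ and $y_i^{k+1}-y_i^*$ have a nonnegative inner product. Their sum is $(\phi_{i-1}-z^*)+(y_i^k-y_i^*)$. By induction on $i$, each of them has norm at most
\[
\|\phi_0-z^*\|+\sum_{j\le i}\|y_j^k-y_j^*\|\le2\Lambda_k .
\]
For $i\in I$, their inner product is at least $\|y_i^{k+1}-y_i^*\|^2/L_i$ by \eqref{growth}, so $\|y_i^{k+1}-y_i^*\|\le2L_i\Lambda_k$. Since $\phi_m=z^{k+1}$, and $\sum_{i\in I}L_i\le1$ by \eqref{range3}, we get $\Lambda_{k+1}\le8\Lambda_k$.

Now take $k=1$. Inequality \eqref{block} gives $G_i^{k+1}\le\frac{L_i}2\|\phi_i-z^1\|^2\le\frac92L_i\Lambda_1^2$. Hence
\[
\bar V\le\frac12\Lambda_1^2+\frac6{\eps^2}\Big(\frac12(\Lambda_1+\Lambda_2)^2+\frac92\Lambda_1^2\Big)\le\frac C{\eps^2}\Lambda_0^2 .\qedhere
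\]
\end{proof}

\begin{remark}\rm
The same error bounds hold for the e-ADMM, where $p_k\equiv1$ and $t$ iterations cost $mt$ subproblems. For fixed $\rho$, skipping reduces the cost of this guarantee by a factor of order $\min\{m,\sqrt t\}$. We have not optimized the numerical constants.
\end{remark}

\section{Linear convergence under stronger conditions}

We keep $n=m-2$ and add quadratic growth on the primal and dual sides.

\begin{ass}\label{A4}
There are a saddle point $(x^*,z^*)$ and a constant $\kappa\ge1$ such that, for all $x\in\X$ and $z,z',z''\in\R^l$,
\begin{align}
\tfrac12\|y_m-y_m^*\|^2&\le\kappa\Big(F(x)+\tfrac{\beta^2}2\|Ax-b\|^2\Big),\label{QP}\\
\tfrac12\|z-z^*\|^2&\le\kappa\Big(\sum_{i\in I}G_i(x_i^*,z')+G_{m-1}(x_{m-1}^*,z'')+G_m(x_m^*,z)\nonumber\\
&\qquad\quad+\tfrac12\|z'-z\|^2+\tfrac12\|z''-z\|^2\Big).\label{QD}
\end{align}
\end{ass}

\begin{remark}\rm
Here are sufficient conditions.

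Suppose that some block $i$ has $\X_i=\R^{n_i}$, an $\ell$-Lipschitz gradient, and $A_iA_i^\top\succeq\nu\ell\,\mathrm{Id}$ with $\nu>0$. The descent lemma gives $G_i(x_i^*,z)\ge\frac\beta{2\ell}\|A_i^\top(z-z^*)\|^2$. So \eqref{QD} holds for $\kappa\ge\max\{2,2/(\beta\nu)\}$.

If $\theta_m$ is strongly convex with modulus $\mu_m$, then \eqref{QP} holds for $\kappa\ge\beta\|A_m\|^2/\mu_m$. These two conditions correspond to the assumptions for linear convergence in \cite{TY}, with the merely convex block placed at position $m-1$.

Inequality \eqref{QP} also holds for arbitrary convex $\theta_{m-1}$ and $\theta_m$ if the ranges of $A_{m-1}$ and $A_m$ meet only at zero. Indeed, let $\varphi$ be the smallest angle between them. By \eqref{YF},
\[
\sin^2\!\varphi\,\|y_m-y_m^*\|^2\le\|\beta(Ax-b)-(Y-Y^*)\|^2\le2\beta^2\|Ax-b\|^2+4F(x),
\]
so $\kappa\ge2/\sin^2\varphi$ is enough.
\end{remark}

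The potential $V^k$ of Section 4 would give a contraction time of order $\kappa+\pl^{-2}$. To reduce the dependence on $\pl$, we add the product of position and velocity to the potential, as is customary for damped oscillators.

\begin{theorem}\label{thm:lin}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A4} hold with $n=m-2$. Let the sets $S_k$ be identically distributed, and write $\pl=\pl_0$. Then there is a constant $c$ such that, for all $k$,
\[
\E\big[\|x^k-x^*\|^2+\|z^k-z^*\|^2\big]\le c\Big(1-\frac1K\Big)^k,\qquad
K=\frac{36\,\kappa}\eps+\frac{96\sqrt\kappa}{\eps^2\,\pl}.
\]
\end{theorem}
\begin{proof}
Let $k\ge2$. By Lemma \ref{lem:J} and \eqref{four},
\[
D^k=\sum_{i\in I}G_i(x_i^*,z^{k-1})+G_{m-1}(x_{m-1}^*,\hat z^k)+G_m(x_m^*,z^k).
\]
Adding \eqref{QP} at $x=x^k$ and \eqref{QD} at $(z,z',z'')=(z^k,z^{k-1},\hat z^k)$ gives
\begin{equation}\label{EB}
U^k\le\kappa\big(F(x^k)+D^k+2T^k\big)\le2\kappa Q^k,\qquad U^{k-1}\le2U^k+2T^k\le6\kappa Q^k .
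\end{equation}
Also, \eqref{Gw} with $c_i=p_i^k$ gives
\begin{equation}\label{RT}
R^k\le T^k+\Omega^k/\pl+2\sqrt{T^k\Omega^k}\le2T^k+2\Omega^k/\pl .
\end{equation}

Put $u^k=(z^k-z^*)+(w^k-w^*)$ and $P^k=-\ip{u^{k-1}}{d^k}$. Then $\Delta u^k=d^k$ and $\|u^k\|^2\le4U^k$. Moreover,
\[
P^{k+1}-P^k=-\|d^k\|^2-\ip{u^k}{d^{k+1}-d^k}.
\]
By \eqref{dT}, \eqref{EB} and the second inequality in \eqref{R},
\begin{equation}\label{P}
\E_kP^{k+1}\le P^k-2T^k+7\sqrt{\kappa Q^k\Omega^k}.
\end{equation}
Define
\[
\alpha=\frac1{\pl\sqrt\kappa},\qquad\lambda=\frac{64}{\eps^2\pl^2},\qquad W^k=U^{k-1}+\lambda R^k+\alpha P^k .
\]
We have $\alpha|P^k|\le4\alpha\sqrt{U^{k-1}T^k}\le\frac12U^{k-1}+8\alpha^2T^k$ and $16\alpha^2\le\lambda$. Thus
\begin{equation}\label{equiv}
\tfrac12\big(U^{k-1}+\lambda R^k\big)\le W^k\le\tfrac32\big(U^{k-1}+\lambda R^k\big).
\end{equation}

By Young's inequality, $7\alpha\sqrt{\kappa Q^k\Omega^k}\le\frac\eps4Q^k+\frac{49}{\eps\pl^2}\Omega^k$. Add \eqref{UQ}, $\lambda$ times the first inequality in \eqref{R}, and $\alpha$ times \eqref{P}. Since $(64-6-49)/\eps\ge2$, we obtain
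\[
\E_kW^{k+1}\le W^k-Z^k,\qquad Z^k:=\frac\eps4Q^k+2\alpha T^k+\frac2{\pl^2}\Omega^k .
\]
On the other hand, \eqref{equiv}, \eqref{EB} and \eqref{RT} give
\[
W^k\le9\kappa Q^k+\frac{192}{\eps^2\pl^2}\Big(T^k+\frac{\Omega^k}\pl\Big)
\le\frac{36\kappa}\eps\cdot\frac\eps4Q^k+\frac{96\sqrt\kappa}{\eps^2\pl}\Big(2\alpha T^k+\frac2{\pl^2}\Omega^k\Big)\le KZ^k .
\]
Therefore $\E W^k\le(1-1/K)^{k-2}\,\E W^2$.

Since $W^{k+1}\ge0$, we also have $\frac\eps4Q^k\le Z^k\le W^k$. It remains to note that $\|x^k-x^*\|^2+\|z^k-z^*\|^2$ is at most a constant times $Q^k$. For the blocks of $I$ this follows from \eqref{growth}, and for $z^k$ and $y_m^k$ from \eqref{EB}. For $y_{m-1}^k$ it then follows from \eqref{dz}. Finally, $A_{m-1}$ and $A_m$ have full column rank.
\end{proof}

\begin{remark}\rm
Fix $\rho$. For the e-ADMM we have $\pl=1$, and the theorem gives $O(\kappa)$ iterations per digit, that is, $O(m\kappa)$ subproblems. With one uniformly sampled block it gives $O(\kappa+m\sqrt\kappa)$ subproblems.

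The first count cannot be improved in terms of $\kappa$. Take $\theta_i(x_i)=x_i^2/(2\nu)$ on $\R$, the constraints $x_i=0$, and $\beta\nu<1/m$. Then Assumption \ref{A4} holds with $\kappa=2/(\beta\nu)$, and the e-ADMM gives $z^{k+1}=z^k/(1+2/\kappa)$.
\end{remark}

\section{Two assertions}

This section shows that the restriction on $\beta$ and the randomness of the selection are both needed. Both examples have $n=m-2$, scalar blocks, and the single constraint $\sum_ix_i=0$. Thus $\|A_i\|=1$. For $j\in J$ we take $\theta_j=0$ and $\X_j=\{0\}$.

\subsection{The instability of \eqref{scheme} when $\beta$ is large relative to the sampling probability}

\begin{theorem}\label{thm:sharp}
Let $\mu\ge0$. Let the sets $S_k$ be independent and identically distributed, with $\Prob(1\in S_k)=p>0$.
\begin{itemize}
\item[1)] If $(2-3p)\beta>2p\mu$, there is an instance for which $\{\E|z^k|^2\}$ is unbounded.
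\item[2)] If $(1-22p)\beta\ge11p\mu$, there is an instance for which $\{z^k\}$ is almost surely unbounded.
\end{itemize}
Both instances have a saddle point, and $\theta_i-\frac\mu2|\cdot|^2$ is convex for all $i\in I$.
\end{theorem}
\begin{proof}
For $i\in I$, let $\theta_i(x_i)=\frac{\mu'}2x_i^2$ with $\mu'\ge\mu$. Take $\X_1=\R$ and $\X_i=\{0\}$ for $i>1$. The origin is a saddle point. Start from $x^0=0$ and $z^0=1$, and put $h=\beta/(\beta+\mu')$.

Let $k_1<k_2<\cdots$ be the iterations in which block 1 is selected. The gaps $g_s=k_{s+1}-k_s$ are independent of one another and of $k_1$. They are geometric, with mean $1/p$ and second moment $(2-p)/p^2$. Iteration $k_s$ sets $y_1=hz^{k_s}$, and this value is used in $g_s$ multiplier updates. Hence
\[
z^{k_1}=1,\qquad z^{k_{s+1}}=(1-hg_s)\,z^{k_s}.
\]

1) Take $\mu'=\mu$. The hypothesis says that $h>2p/(2-p)$, and so
\[
\E(1-hg_1)^2=1-\frac{2h}p+\frac{h^2(2-p)}{p^2}>1 .
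\]
Choose $a\in(0,1)$ such that $\E[a^{g_1}(1-hg_1)^2]\ge1$. Then
\[
\sum_{k\ge0}a^k\,\E|z^k|^2\ge\sum_{s\ge1}\E\big[a^{k_s}|z^{k_s}|^2\big]=\E[a^{k_1}]\sum_{s\ge0}\big(\E[a^{g_1}(1-hg_1)^2]\big)^s=\infty .
\]
Thus $\{\E|z^k|^2\}$ is unbounded.

2) Choose $\mu'\in[\mu,\mu+\beta]$ so that $1/h-\frac12$ is an integer. Then $1/h\le2+\mu/\beta$, and the hypothesis gives $h\ge11p$. For every $a>0$, at most $4a$ integers lie within distance $a$ of $1/h$. Each of them is taken by $g_1$ with probability at most $p$. So $4p|g_1-1/h|$ stochastically dominates a uniform variable on $(0,1)$, whose logarithm has mean $-1$. It follows that
\[
\E\log|1-hg_1|\ge\log\frac h{4p}-1\ge\log\frac{11}4-1>0 .
\]
By the strong law of large numbers, $|z^{k_s}|\to\infty$ almost surely.
\end{proof}

Consider one uniformly sampled block, with $m\ge4$, $\mu_i=\mu>0$ and $\|A_i\|=1$. By Theorem \ref{thm:erg}, the multipliers are bounded in mean square for $\beta<\mu/(m-2)$. By part 1), they need not be for $\beta>\mu/(m-3.5)$. For almost sure convergence, part 2) shows only that the order $1/m$ is correct. The case $\mu=0$ shows that no choice of $\beta$ makes it safe to sample a merely convex block with small probability.

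\subsection{The failure of cyclic selection for $\beta$ of order $1/m^2$}

The following is the counterpart for \eqref{scheme} of the contrast between cyclic and random selection reported in \cite{SLB}.

\begin{theorem}\label{thm:cyc}
Let $n=m-2\ge5$, $\mu>0$ and $S_k=\{1+(k\bmod n)\}$. Suppose that
\[
\beta\ge\mu\Big(\sec\frac\pi{m-4}-1\Big)\qquad\Big(\text{the right-hand side is asymptotic to }\frac{\pi^2\mu}{2m^2}\Big).
\]
Then there are an instance satisfying Assumptions \ref{A1} and \ref{A2}, with $\mu_i=\mu$ and $\|A_i\|=1$, and a starting point for which $\{z^k\}$ is periodic and not constant.
\end{theorem}
\begin{proof}
Put $\vartheta=\pi/(n-2)$ and $L=\sec\vartheta-1$. For $i\in I$, take $\X_i=\R$ and $\theta_i(x_i)=\frac\beta{2L}x_i^2$. These functions have modulus $\beta/L\ge\mu$, and the origin is a saddle point. The block selected in iteration $k$ receives the value $y_i^{k+1}=Lz^{k+1}$.

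Define $z^k=\cos k\vartheta$ for $k\le0$, and start from $y_i^0=Lz^{i-n}$ for $i\in I$. Then
\[
z^{k+1}=z^k-L\sum_{s=0}^{n-1}z^{k+1-s}\qquad(k\ge0).
\]
Let $\zeta=\exp(-\sqrt{-1}\,\vartheta)$. The sequence $\zeta^{-k}$ solves this recursion if $(1-\zeta)^2+L(1-\zeta^n)=0$. Since $\zeta^n=-\zeta^2$, the left-hand side equals $2\zeta\big((1+L)\cos\vartheta-1\big)$, which is zero. Taking real parts gives $z^k=\cos k\vartheta$ for all $k$.
\end{proof}

\section{Conclusions}

The assumptions under which the e-ADMM was known to converge also allow most of its subproblems to be skipped at random, provided that the strongly convex blocks are placed first. With $(m-2)$ strongly convex functions, the expected cost of the $O(1/t)$ ergodic guarantee falls from $mt$ to $O(t+m\sqrt t)$ subproblems. Under quadratic growth, the cost per digit falls from $O(m\kappa)$ to $O(\kappa+m\sqrt\kappa)$. For convergence itself, it is enough that the merely convex blocks number at most two in each constraint. We have not determined whether the terms $m\sqrt t$ and $m\sqrt\kappa$ are necessary, and our rates are proved only for $n=m-2$.

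\end{document}
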